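\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\DD}{\mathbb D}
\newcommand{\Os}{O^{*}}
\DeclareMathOperator{\tr}{tr}

\title{Beyond the S-Lemma: quadratic stabilizability of switched linear
systems with three sub-systems is NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the number of sub-systems at which quadratic
stabilizability of a switched linear system becomes intractable. For two
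sub-systems, the S-Lemma reduces the problem to finding a stable convex
combination, which takes polynomial time. That criterion fails for three
sub-systems. We show that no polynomial-time criterion can replace it,
unless $\mathrm P=\mathrm{NP}$.

Firstly, deciding quadratic stabilizability with three sub-systems is
proved to be strongly NP-hard. The same is proved for the existence of a
quadratic control Lyapunov function for a bilinear system with two inputs,
bounded or not.

Secondly, an unconditional separation is given. In dimension $n$, the set
of quadratic Lyapunov functions has at most $n^2+1$ connected components
for two sub-systems, but can have $2^{\Omega(n)}$ components for three.

Finally, the hardness result is carried over to discrete time.
\end{abstract}

\section{Introduction and Preliminaries}\label{sec1}

\subsection{S-Lemma}

The S-Lemma of Yakubovich \cite{Yak} turns a disjunction of two quadratic
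inequalities into a single one. We need its strict form.

\begin{theorem}[strict S-Lemma, see \cite{Yak,ZZS}]\label{slemma}
Let $q_1,q_2$ be quadratic forms on $\R^n$. Then
$\min\{q_1(x),q_2(x)\}<0$ for all $x\ne0$ if and only if
$\lambda q_1+(1-\lambda)q_2$ is negative definite for some
$\lambda\in[0,1]$.
\end{theorem}

For three forms the statement is false. Its failure can be described
topologically, by a noncontractible loop of combinations of the forms; see
Agrachev and Lerario \cite{AL} and Blekherman and Dunbar \cite{BD}. The
failure does not make a \emph{given} triple difficult to test. For fixed
$N$, Barvinok's algorithm \cite{Bar}, applied to the equations
$q_i(x)=s_i^2$, decides in polynomially many arithmetic operations whether
$\min_{i\le N}q_i(x)<0$ for all $x\neq0$.

\subsection{Applications of the S-Lemma to Switched Linear Systems}

A switched linear system is quadratically stabilizable if there is a
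positive definite quadratic form that, at every nonzero state, decreases
along at least one sub-system. Theorem \ref{slemma} gives the following
criterion.

\begin{theorem}[Wicks, Peleties and DeCarlo \cite{WPD}; Feron \cite{Fer}]
\label{feron}
A switched linear system with sub-system matrices $A_1,A_2$ is
quadratically stabilizable if and only if $\lambda A_1+(1-\lambda)A_2$ is
Hurwitz for some $\lambda\in[0,1]$.
\end{theorem}

Zhang, Zhang and Sun \cite{ZZS} asked how far this theorem extends. They
studied homogeneous nonlinear systems, and they exhibited three linear
sub-systems that are quadratically stabilizable although none of their
combinations is Hurwitz. This raises the question of what replaces
Theorem \ref{feron} for three sub-systems. The necessary and sufficient
condition of Skafidas et al.\ \cite{Ska}, called strict completeness, still
quantifies over the unknown Lyapunov function; see the survey \cite{LA}.
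The parallel question for bilinear systems, whether a quadratic control
Lyapunov function can do more than a constant input, is studied in
\cite{HHHL}.

The closest hardness results that we know do not answer this question.
Vlassis and Jungers \cite{VJ} proved that it is NP-hard to decide whether a
polytope of matrices contains a Hurwitz matrix. Static output feedback
stabilization was recently proved NP-hard \cite{Lof,ACNT}. In these
reductions the number of vertices or gains grows with the instance, and
both problems take polynomial time when that number is fixed. The
complexity results of Jungers and Mason \cite{JM} concern discrete-time
stabilizability with no restriction on the Lyapunov function.

\subsection{Model}

We consider the switched system
\begin{equation}\label{sw}
 \dot x=A_ix,\qquad x\in\R^n,\quad i\in\{1,\dots,N\},
\end{equation}
in which the controller chooses $i$, and the bilinear system
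\begin{equation}\label{bil}
 \dot x=A(u)x,\qquad A(u)=A_0+u_1B_1+u_2B_2,\quad u\in\Omega\subset\R^2 .
\end{equation}

\begin{definition}
A symmetric positive definite matrix $P$ is a \emph{Lyapunov matrix} of
\eqref{sw} if for every $x\ne0$ there is an $i$ with $x^TPA_ix<0$. System
\eqref{sw} is \emph{quadratically stabilizable} if it has one. Similarly,
$P$ is a Lyapunov matrix of \eqref{bil} \emph{on $\Omega$} if for every
$x\ne0$ there is a $u\in\Omega$ with $x^TPA(u)x<0$.
\end{definition}

In the language of \cite{ZZS}, $x^TPx$ is then a quadratic Lyapunov
function with homogeneous derivative. Let $\DD$ be the closed unit disk of
$\R^2$, and put
\[
 J=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad
 \Lambda=\Lambda(u)=\frac12\begin{bmatrix}1+u_1&u_2\\u_2&1-u_1\end{bmatrix}.
\]
We write $u(r,\theta)=r(\cos2\theta,\sin2\theta)$,
$c=c(\theta)=(\cos\theta,\sin\theta)^T$ and $c^\perp=Jc$. Then
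\begin{equation}\label{polar}
 \Lambda(u(r,\theta))=\frac{1+r}2\,cc^T+\frac{1-r}2\,c^\perp(c^\perp)^T .
\end{equation}
In particular, $\Lambda(u)$ is positive semidefinite exactly on $\DD$.

This paper makes the following contributions.
\begin{itemize}
\item Quadratic stabilizability of \eqref{sw} is shown to be strongly
NP-hard for every fixed $N\ge3$. This is sharp in $N$, unless
$\mathrm P=\mathrm{NP}$.
\item Hardness is also shown for \eqref{bil} with any fixed
$\Omega\supset\DD$, and for discrete-time systems with three sub-systems.
\item Systems with three sub-systems are constructed whose Lyapunov
matrices form exponentially many connected components.
\end{itemize}
Section \ref{sec2} states and proves these results, and Section \ref{sec3}
concludes.

\section{Main Results}\label{sec2}

Three sub-systems provide only two convex weights, so a reduction cannot
assign a weight to each Boolean variable. We store the variables in the
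Lyapunov matrix. The difficulty is that this matrix is unrestricted: we may
assume neither a block structure nor a bound on its condition number. We
obtain the required structure from a winding number argument, which is
insensitive to the relative sizes of the blocks.

\begin{theorem}\label{main}
For $N\le2$, quadratic stabilizability of \eqref{sw} with rational
matrices can be decided in polynomial time. For every fixed $N\ge3$ it is
NP-hard, even for integer matrices whose entries are bounded by a
polynomial in $n$.
\end{theorem}

The hardness is a consequence of the following stronger statement.

\begin{theorem}\label{red}
From a Boolean formula $\varphi$ in 3-conjunctive normal form one can
compute in polynomial time integer matrices $A_0,B_1,B_2$, with entries
bounded by a polynomial in their dimension, for which the following are
equivalent:
\begin{enumerate}
\item[(i)] $\varphi$ is satisfiable;
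\item[(ii)] system \eqref{bil} has a Lyapunov matrix on $\DD$;
\item[(iii)] system \eqref{bil} has a Lyapunov matrix on $\R^2$.
\end{enumerate}
\end{theorem}

To pass from \eqref{bil} to \eqref{sw} we use the points
\begin{equation}\label{tri}
 u^1=(-1,-1),\qquad u^2=(3,-1),\qquad u^3=(-1,3),
\end{equation}
whose convex hull contains $\DD$.

\begin{example}\label{ex}
Let $A_i=J+\Lambda(u^i)-\frac14I$ for $i=1,2,3$. Every convex combination
has trace $\frac12$, so none is Hurwitz. Given $y\ne0$, choose $c\perp y$.
The convex combination $J+cc^T-\frac14I$ decreases $|y|^2$ at $y$, and
hence so does some $A_i$. Thus $I$ is a Lyapunov matrix.

The direction $c(\theta)$ in which this combination increases $|y|^2$
comes back reversed when $u(1,\theta)$ goes once around the circle. Our
construction is built around a planar block of this kind.
\end{example}

\subsection{Restricting the Inputs to the Disk}

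Identify $\R^2$ with $\mathbb C$. For a positive definite $2\times2$ matrix
$P_0$, direct calculation gives
\begin{equation}\label{square}
 \nabla_u\big(y^TP_0\Lambda(u)y\big)=\tfrac12\,(P_0y)\,y
 \qquad\text{(a product of complex numbers).}
\end{equation}
The angle between $P_0y$ and $y$ is acute. Hence the map \eqref{square}
doubles the winding number of every loop in $\R^2\setminus\{0\}$. Being
homogeneous, it is also onto $\R^2$.

\begin{lemma}\label{sat}
Given \eqref{bil}, form the augmented system
\begin{equation}\label{aug}
 \dot x=A(u)x,\qquad \dot X=-\Lambda(u)X,\qquad X\in\R^{2\times9}.
\end{equation}
If $P$ is a Lyapunov matrix of \eqref{bil} on $\DD$, then
$\operatorname{diag}(P,I)$ is one of \eqref{aug} on $\DD$. If $\tilde P$ is
a Lyapunov matrix of \eqref{aug} on $\R^2$, then its $x$-block is one of
\eqref{bil} on $\DD$.
\end{lemma}

\begin{proof}
For $u\in\DD$ the Frobenius norm $\|X\|$ does not increase, and for $u=0$
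it decreases strictly when $X\ne0$. This proves the first claim.

For the second, let $\tilde A(u)$ be the matrix of \eqref{aug}, and identify
$x$ with $(x,0)$. Suppose $x\ne0$ and $x^T\tilde P\tilde A(u)x\ge0$ for all
$u\in\DD$. For $0\ne a\in\R^9$, the plane
$\Pi_a=\{(0,ya^T):y\in\R^2\}$ is invariant under every $\tilde A(u)$.
Requiring $\Pi_a$ to be $\tilde P$-orthogonal to $x,A_0x,B_1x,B_2x$ imposes
eight homogeneous linear equations on $a$, so such a plane exists. For
$z=(0,ya^T)$ in it,
\[
 (x+z)^T\tilde P\tilde A(u)(x+z)=x^T\tilde P\tilde A(u)x-y^TP_0\Lambda(u)y,
\]
where $P_0$ is positive definite. Since \eqref{square} is onto, we can
choose $y$ so that this affine function of $u$ is constant. There is a
$u\in\DD$ with $\Lambda(u)y=0$, so the constant is nonnegative. As
$x+z\ne0$, this contradicts the assumption on $\tilde P$.
\end{proof}

\subsection{Construction of the System}

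Let $\varphi$ have variables $\chi_1,\dots,\chi_{s-1}$, where $s\ge2$, and
let $e_1,\dots,e_s$ be the standard basis of $\R^s$. A vector $p\in\R^s$
without zero coordinates \emph{encodes} the assignment in which $\chi_j$ is
true exactly when $p_jp_s>0$. Represent the literals $\chi_j$ and
$\neg\chi_j$ by $e_j$ and $-e_j$. Form the following pairs of vectors:
\[
 (e_j,e_s)\ \text{ and }\ (e_s,e_j)\quad\text{for each }j<s,
\]
\[
 (\ell_1+\ell_2+\ell_3+3e_s,\ 2e_s)\quad
 \text{for each clause with literals }\ell_1,\ell_2,\ell_3 .
\]
Number these pairs $(\alpha_k,\beta_k)$, $k=s+1,\dots,m$. Note that
$m\ge4$, $\|\alpha_k\|_1\le6$ and $\|\beta_k\|_1\le2$.

\begin{lemma}\label{enc}
(i) If $p\in\{\pm1\}^s$ encodes a satisfying assignment, then
$|\alpha_k\cdot p|\ge|\beta_k\cdot p|\ge1$ for all $k>s$.

(ii) If $p\ne0$ and
$|\alpha_k\cdot p|\ge0.79\,|\beta_k\cdot p|-0.01\|p\|_\infty$ for all
$k>s$, then $p$ has no zero coordinate and encodes a satisfying assignment.
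\end{lemma}

\begin{proof}
In (i), a satisfied clause has $|\alpha_k\cdot p|\in\{2,4,6\}$, and the
other pairs are immediate. In (ii), the pairs $(e_s,e_j)$ give
$|p_s|\ge0.78\|p\|_\infty$. Scale $p$ so that $p_s=1$. The error term is
then at most $0.02$. Hence $0.77\le|p_j|\le1.3$ for all $j$, and
$|\alpha_k\cdot p|\ge1.56$ for each clause. A clause with three false
literals would have $|\alpha_k\cdot p|\le0.9$.
\end{proof}

Set
\[
 \delta=\frac1{1000m^2},\qquad h=m^{-C},\qquad
 d_k=\begin{bmatrix}1\\k/m\end{bmatrix},\qquad
 \delta_k=\begin{cases}\delta,&1\le k\le s,\\ \delta^2,&s<k\le m,\end{cases}
\]
where $C$ is a sufficiently large absolute integer constant. We write
$\Os(b)$ for a quantity of norm at most $m^{C'}b$, where $C'$ is an
absolute constant \emph{independent of $C$}. Thus each of the finitely many
estimates $\Os(\sqrt h)$ below can be made smaller than any prescribed
power of $1/m$ by the choice of $C$.

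The state consists of $y\in\R^2$, $Z\in\R^{2\times s}$ and
$v=(v_1,\dots,v_m)$, with $v_k\in\R$ for $k\le s$ and $v_k\in\R^2$ for
$k>s$. Define the linear functions of $\Lambda$
\[
 a_k=d_k^T\Lambda d_k,\qquad b_k=\delta_k^{-1}d_k^T\Lambda Jd_k,\qquad
 g_k=\delta_k^{-2}(Jd_k)^T\Lambda Jd_k ,
\]
and the matrices
\begin{align*}
 F_k(\Lambda)&=2a_k-g_k, & U_k&=6e_k &&(k\le s),\\
 F_k(\Lambda)&=\begin{bmatrix}2a_k-g_k&0\\20b_k&-10(a_k+g_k)\end{bmatrix},
 & U_k&=\begin{bmatrix}6\alpha_k&5\beta_k\end{bmatrix} &&(k>s).
\end{align*}
Let $F=\operatorname{diag}(F_1,\dots,F_m)$ and
$Hv=\sum_kd_k(U_kv_k)^T\in\R^{2\times s}$. Let $H^*$ be the adjoint of $H$
for the Frobenius inner product. Let $\hat A(u)$ be the matrix of the system
\begin{equation}\label{sys}
\left\{
\begin{aligned}
 \dot y&=(J+\Lambda)y,\\
 \dot Z&=(J-\Lambda)Z+\Lambda Hv,\\
 \dot v&=h^2F(\Lambda)v-hH^*(\Lambda Z),
\end{aligned}\right.
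\end{equation}
which is affine in $u$. From now on,
\begin{equation}\label{A}
 A(u)=\hat A(u)-h^3I .
\end{equation}

Each block $F_k$ is unstable on only a short arc of the unit circle. To see
this, put $\kappa_k=c\cdot d_k$ and, if $\kappa_k\neq0$,
\[
 t_k=\frac{c\cdot Jd_k}{\delta_k\kappa_k}
    =\frac{\tan(\theta-\theta_k)}{\delta_k},
 \qquad\theta_k=\arctan\frac km .
\]
Then, according as $k\le s$ or $k>s$,
\begin{equation}\label{conic}
 F_k(cc^T)=\kappa_k^2(2-t_k^2)\qquad\text{or}\qquad
 F_k(cc^T)=\kappa_k^2
 \begin{bmatrix}2-t_k^2&0\\20t_k&-10(1+t_k^2)\end{bmatrix}.
\end{equation}
The angles $\theta_k\in(0,\pi/4]$ are at least $1/(2m)$ apart. Therefore
\begin{equation}\label{far}
 \text{for each $c$, at most one index $k$ has $|t_k|<250m$.}
\end{equation}

\begin{remark}
The assignment will appear in the cross term $2y^TZp$ of the Lyapunov
function. The blocks with $k\le s$ constrain the form of the cross term
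between $y$ and $Z$. The block with index $k>s$ tests the inequality for
$(\alpha_k,\beta_k)$ on its own arc.
\end{remark}

\subsection{From a Satisfying Assignment to a Lyapunov Matrix}

\begin{proposition}\label{yes}
Let $p\in\{\pm1\}^s$ encode a satisfying assignment, and let
\[
 V=|y+Zp|^2+\|Z\|^2+h^{-1}|v|^2 .
\]
At every state there is a $u$ with $|u|=1$ such that $\dot V\le-2h^3V$
along $\dot x=A(u)x$.
\end{proposition}

\begin{proof}
Firstly we prove that, for every unit vector $c$,
\begin{equation}\label{Fbound}
 v^TF(cc^T)v\le4\sigma^2,\qquad\text{where }\ \sigma=c^T(Hv)p .
\end{equation}
By continuity we may assume that all $\kappa_k$ are nonzero. Put
$Q_k=v_k^TF_k(cc^T)v_k$ and $\sigma_k=\kappa_kp^TU_kv_k$, so that
$\sigma=\sum_k\sigma_k$. We claim that
\begin{equation}\label{Qk}
 Q_k\le2\sigma_k^2\ \text{ always},\qquad
 Q_k\le-4m\sigma_k^2\ \text{ if }|t_k|\ge250m .
\end{equation}
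For $k\le s$ this is clear from $Q_k=(2-t_k^2)\sigma_k^2/36$. For $k>s$,
write $\kappa_kv_k=(a,b)^T$ and $t=t_k$. Then
\begin{align*}
 Q_k&=(2-t^2)a^2+20tab-10(1+t^2)b^2\\
    &=12a^2-10b^2-t^2a^2-10(a-tb)^2,
\end{align*}
and $\sigma_k=6(\alpha_k\cdot p)a+5(\beta_k\cdot p)b$. By Lemma
\ref{enc}(i), $|a|\le\frac16|\sigma_k|+\frac56|b|$. By convexity,
$a^2\le\frac16\sigma_k^2+\frac56b^2$, and so $Q_k\le2\sigma_k^2$. If
$|t|\ge250m$, then $20tab\le20a^2+5t^2b^2$ gives
$Q_k\le-\frac12t^2(a^2+b^2)$. Since
$\sigma_k^2\le(36^2+10^2)(a^2+b^2)$, \eqref{Qk} follows.

By \eqref{far} and \eqref{Qk}, there is a $k$ with
$\sum_lQ_l\le2\sigma_k^2-4m\sum_{l\ne k}\sigma_l^2$. Also
$\sigma_k^2\le2\sigma^2+2m\sum_{l\ne k}\sigma_l^2$. This proves
\eqref{Fbound}.

Secondly we choose the input. Take $\Lambda=cc^T$ with
$c\perp y+\frac12(Hv)p$, so that $c\cdot y=-\sigma/2$. Put $w=Z^Tc$. Along
\eqref{sys}, the terms $\pm\langle\Lambda Z,Hv\rangle$ cancel, and
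\begin{align*}
 \tfrac12\dot V
 &=(c\cdot y+w\cdot p)(c\cdot y-w\cdot p+\sigma)-|w|^2+h\,v^TF(cc^T)v\\
 &\le-(w\cdot p-\sigma/2)^2-|w|^2+4h\sigma^2 .
\end{align*}
We have $\sigma^2\le8s\big[(w\cdot p-\sigma/2)^2+|w|^2\big]$ and
$32sh\le1$. Hence $\dot V\le0$ along \eqref{sys}. The shift in \eqref{A}
adds $-2h^3V$.
\end{proof}

\subsection{From a Lyapunov Matrix to a Satisfying Assignment}

In this subsection $P$ is an arbitrary Lyapunov matrix of \eqref{A} on
$\DD$. Let $Y$ be the invariant plane $\{Z=0,\ v=0\}$, identified with
$\R^2$. Let $P_Y$ be the $y$-block of $P$, and scale $P$ so that
$\tr P_Y=2$. Write the off-diagonal block of $P$ between $y$ and $(Z,v)$ as
\[
 K(Z,v)=\sum_{j=1}^sK_jZe_j+\sum_{k=1}^mL_kv_k\in\R^2 ,
\]
where the $K_j$ are $2\times2$ matrices.

\begin{proposition}\label{no}
The vector $p$ with coordinates $p_j=\frac12\tr K_j$ has no zero coordinate
and encodes a satisfying assignment of $\varphi$.
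\end{proposition}

The proof rests on three lemmas. Put
\[
 D_u(x,x')=\tfrac12x^T\big(PA(u)+A(u)^TP\big)x',\qquad D_u(x)=D_u(x,x),
 \qquad r_0=1-h^2 .
\]

\begin{lemma}\label{base}
(i) If $|u|\le r_0$, then $D_u$ is positive definite on $Y$.

(ii) If $u=u(r,\theta)$ with $0\le r\le1$, and $|\tau|\le h^{-1/2}$, then
$D_u(c+\tau c^\perp)>0$.
\end{lemma}

\begin{proof}
Write $P_Y=I+\rho S$, with $0\le\rho<1$ and $S$ a reflection. Choose a unit
vector $y$ with $Sy=Jy$, so that $P_Yy=y+\rho Jy$. For $u\in\DD$, by
\eqref{polar},
\[
 y^TP_Y\Lambda y\ \ge\ \min_{|c|=1}(c\cdot P_Yy)(c\cdot y)
 =\frac{1-\sqrt{1+\rho^2}}2\ \ge\ -\frac\rho2 .
\]
Also $y^TP_YJy=\rho$ and $y^TP_Yy=1$. Hence $D_u(y)\ge\rho/2-h^3$ on $\DD$.
Since $P$ is a Lyapunov matrix, $\rho<2h^3$. It follows that
\[
 |D_u(y)-y^T\Lambda y|\le6h^3|y|^2\qquad\text{for all }y\in Y,\ u\in\DD .
\]
By \eqref{polar}, $y^T\Lambda y\ge\frac12h^2|y|^2$ in (i), while
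$y^T\Lambda y\ge\frac12$ and $|y|^2\le1+h^{-1}$ in (ii).
\end{proof}

Since $P$ is unknown, we test it on eigenvectors of $A(u)$ with positive
eigenvalue. On these, $D_u$ is positive whatever $P$ is. Fix $k$, and let
\[
 \Theta_k=\{\theta:|\theta-\theta_k|\le\arctan\delta_k\}.
\]
On this arc $t=t_k$ runs through $[-1,1]$, and $\kappa=\kappa_k$ lies in
$[0.99,\sqrt2]$. Let $v^0$ have all blocks zero except
\[
 v^0_k=1\quad(k\le s),\qquad
 v^0_k=\Big(1,\ \frac{20t}{12+9t^2}\Big)^T\quad(k>s).
\]
Define the vector
$f^0(\theta)=\big(\kappa\,c^\perp(U_kv_k^0)^T,\ v^0\big)$ of the
$(Z,v)$-space.

\begin{lemma}\label{eig}
For $(r,\theta)\in[r_0,1]\times\Theta_k$, the matrix $A(u(r,\theta))$ has an
eigenvector $f(r,\theta)=f^0(\theta)+\Os(h)$ in the $(Z,v)$-space, which
depends continuously on $(r,\theta)$. Its eigenvalue $\nu$ is positive, and
$\nu=\Os(h^2)$.
\end{lemma}

\begin{proof}
By \eqref{conic}, $F(cc^T)v^0=\mu^0v^0$ with
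$\mu^0=\kappa^2(2-t^2)\in[0.9,4]$. We look for an eigenvalue $h^2\mu$ of
$\hat A(u)$ with $\mu$ near $\mu^0$. Put $W=h^2\mu I+\Lambda-J$. Then
$\det W=1+\det(h^2\mu I+\Lambda)\ge1$. The eigenvalue equations are
$Z=W^{-1}\Lambda Hv$ and
\begin{equation}\label{fix}
 (F(cc^T)-\mu I)v=E(\mu)v,\qquad
 E(\mu)=F(cc^T-\Lambda)+h^{-1}H^*\Lambda W^{-1}\Lambda H .
\end{equation}
The adjugate formula and the identity $\Lambda J\Lambda=(\det\Lambda)J$
give
\[
 \Lambda W^{-1}\Lambda
 =\frac{h^2\mu\Lambda^2+(\det\Lambda)(\Lambda+J)}{\det W}.
\]
Here $0\le\det\Lambda\le h^2/2$ and $\|\Lambda-cc^T\|\le h^2$. Therefore
$E$ and $\partial_\mu E$ are $\Os(h)$ for $0\le\mu\le5$.

Fix the first coordinate of $v_k$ to be $1$. Regard
$R(\zeta)=(F(cc^T)-\mu I)v$ as a quadratic map of $\zeta$, the vector
obtained from $v$ by putting $\mu$ in the place of that coordinate. It
vanishes at the point $\zeta^0$ given by $(\mu^0,v^0)$. By \eqref{conic}
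and \eqref{far}, all diagonal entries of $F(cc^T)$ other than $\mu^0$ are
nonpositive. So $R'(\zeta^0)$ is block diagonal with triangular blocks of
size at most two. Its entries are $\Os(1)$, and its diagonal entries are at
most $-0.9$. Hence $R'(\zeta^0)^{-1}=\Os(1)$. The map
\[
 \zeta\longmapsto\zeta-R'(\zeta^0)^{-1}\big(R(\zeta)-E(\mu)v\big)
\]
moves $\zeta^0$ by $\Os(h)$, and has derivative $\Os(\sqrt h)$ on the ball
of radius $\sqrt h$ about $\zeta^0$. It is therefore a contraction of that
ball, uniformly in $(r,\theta)$. Its fixed point solves \eqref{fix}, is
continuous in $(r,\theta)$, and equals $\zeta^0+\Os(h)$.

Finally, $(cc^T-J)c^\perp=c$, so
$Z=c^\perp c^THv^0+\Os(h)=\kappa c^\perp(U_kv_k^0)^T+\Os(h)$. The
eigenvalue of $A(u)$ is $\nu=h^2\mu-h^3>0$.
\end{proof}

For $r\in[r_0,1]$, $\theta\in\Theta_k$ and $|\tau|\le h^{-1/2}$, define
\[
 G(r,\theta,\tau)
 =2D_{u(r,\theta)}\big(c(\theta)+\tau c^\perp(\theta),\,f(r,\theta)\big).
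\]
The next lemma is the main step. A sign change of $G$ would let us undo the
reversal noted in Example \ref{ex}, and a winding number forbids this. The
underlying parity obstruction is the one behind the loops of \cite{AL,BD}.
We give a direct proof.

\begin{lemma}\label{flip}
There are no $\theta',\theta''\in\Theta_k$ and
$\tau',\tau''\in[-h^{-1/2},h^{-1/2}]$ such that
\[
 G(r,\theta',\tau')\ \ge\ 0\ \ge\ G(r,\theta'',\tau'')
 \qquad\text{for all }r\in[r_0,1].
\]
\end{lemma}

\begin{proof}
Write $D_u(x)=D_0(x)+u\cdot\Gamma(x)$, and let
\[
 T=\{x: D_u(x)>0\text{ for some }u\in\DD\}.
\]
For $x\in T$, the function $u\mapsto D_u(x)$ takes both signs on $\DD$, so
$\Gamma(x)\ne0$. Define the \emph{index} of a loop in $T$ as the winding
number of $\Gamma$ along it. The index is invariant under homotopy in $T$.
By Lemma \ref{base}(i), $Y\setminus\{0\}\subset T$. By \eqref{square}, every
loop in $Y\setminus\{0\}$ has even index, and the unit circle of $Y$ has
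index $2$.

Suppose the stated points exist. After replacing $f$ by $-f$ and exchanging
the two points if necessary, we have $\theta'\le\theta''$. For
$r\in[r_0,1]$, define a loop $\gamma_r$, with an angle $\theta$ attached to
each of its points, as follows.
\begin{enumerate}
\item With $\theta=\theta'$, follow the segments from $c$ to
$c+\tau'c^\perp$ and from there to $f(r,\theta')$.
\item Follow $f(r,\theta)$ for $\theta'\le\theta\le\theta''$.
\item With $\theta=\theta''$, follow the segments from $f(r,\theta'')$ to
$-(c+\tau''c^\perp)$ and from there to $-c$.
\item Follow $-c(\theta)$ for $\theta''\le\theta\le\theta'+\pi$.
\end{enumerate}
The loop closes because $-c(\theta'+\pi)=c(\theta')$, and $u(r,\theta)$
winds once along it. At each point $x$ of $\gamma_r$ we have
\begin{equation}\label{pos}
 D_{u(r,\theta)}(x)>0 .
\end{equation}
For the points in $Y$ this is Lemma \ref{base}(ii), and at $f$ the value is
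$\nu f^TPf>0$. On the two remaining segments both endpoints satisfy
\eqref{pos}, and their cross term is nonnegative by the assumption on $G$.
Thus the $\gamma_r$ form a homotopy in $T$.

Firstly, $\gamma_1$ has index $1$. Indeed, $\Gamma(x)$ is never a
nonpositive multiple of $u(1,\theta)$ on this loop. Otherwise $u(1,\theta)$
would minimize $D_u(x)$ over $\DD$. That minimum is negative, contrary to
\eqref{pos}. So $\Gamma$ has the same winding number as $u(1,\theta)$.

Secondly, $\gamma_{r_0}$ has even index. Let $|u|=r_0$. By Lemma
\ref{base}(i), every $x$ splits as $x=y+x'$, where $y\in Y$ and $x'$ is
$D_u$-orthogonal to $Y$. The splitting is continuous in $(u,x)$. We have
$D_u(x')\le0$. Otherwise $D_u$ would be positive definite on the
three-dimensional space $Y+\R x'$. The unit circle of $Y$ would then be
contractible in $T$, although its index is $2$. Hence
\[
 D_u(y+\lambda x')=D_u(y)+\lambda^2D_u(x')\ge D_u(x)
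 \qquad(0\le\lambda\le1).
\]
By \eqref{pos}, this deforms $\gamma_{r_0}$ within $T$ to a loop in
$Y\setminus\{0\}$, which has even index.

These two conclusions contradict homotopy invariance.
\end{proof}

\begin{proof}[Proof of Proposition \ref{no}]
For $y=c+\tau c^\perp$ we have
$G=\big((J+\Lambda+(\nu-h^3)I)y\big)\cdot Kf$. If $K=0$, then $G\equiv0$,
which Lemma \ref{flip} excludes. So $K\ne0$. The rest of the argument is
homogeneous in $K$, so we divide $K$ and $G$ by $\|K\|$ and take $\|K\|=1$.
This does not change the assignment encoded by $p$.

Firstly we turn Lemma \ref{flip} into two estimates. We have
$(J+cc^T)y=c^\perp+(1-\tau)c$. By Lemma \ref{eig}, uniformly in
$r,\theta,\tau$,
\[
 G=c^\perp\cdot Kf^0+(1-\tau)\,c\cdot Kf^0+\Os(\sqrt h).
\]
The main term does not depend on $r$. By Lemma \ref{flip}, it cannot exceed
the error bound at one point and lie below the negative of that bound at
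another. So there is a sign $\epsilon_k\in\{\pm1\}$ such that
\[
 \epsilon_k\big(c^\perp\cdot Kf^0+(1-\tau)\,c\cdot Kf^0\big)\ge-\Os(\sqrt h)
 \qquad(\theta\in\Theta_k,\ |\tau|\le h^{-1/2}).
\]
Take $\tau=\pm h^{-1/2}$ and use $Kf^0=\Os(1)$. Then take $\tau=1$. We
obtain, throughout $\Theta_k$,
\begin{equation}\label{two}
 c\cdot Kf^0=\Os(\sqrt h),\qquad
 \epsilon_k\,c^\perp\cdot Kf^0\ge-\Os(\sqrt h).
\end{equation}

Secondly we determine the form of $K$. Write $K_j=p_jI+q_jJ+S_j$ with $S_j$
symmetric and traceless, and put $M_k=L_k-d_kq^TU_k$. Since
$d_k=\kappa(c-\delta_ktc^\perp)$,
\begin{equation}\label{Kf}
 Kf^0=\kappa\big((p-\delta_ktq)\cdot U_kv_k^0\big)c^\perp
      +M_kv_k^0+\kappa\sum_{j=1}^s(U_kv_k^0)_j\,S_jc^\perp .
\end{equation}
We claim that all $S_j$ and $M_k$ are $\Os(\sqrt h)$.

Let $k=j\le s$. Then $c\cdot Kf^0=\Psi(c)$ for the binary cubic form
\[
 \Psi(\xi)=(\xi^T\xi)(\xi^TM_j)+6(\xi^Td_j)(\xi^TS_jJ\xi).
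\]
The vector $d_j+\delta tJd_j$ is a multiple of $c$ of length at most $2$.
So by \eqref{two}, the cubic polynomial $\Psi(d_j+\delta tJd_j)$ is
$\Os(\sqrt h)$ on $[-1,1]$. Interpolating at four points and using
$\delta^{-1}=\Os(1)$, we see that all coefficients of $\Psi$ are
$\Os(\sqrt h)$. Evaluate at the complex vector $\xi=(1,\mathrm i)^T$. There
$\xi^T\xi=0$ and $|\xi^Td_j|\ge1$. Also $S_jJ$ is symmetric and traceless,
so $|\xi^TS_jJ\xi|$ is twice the operator norm of $S_j$. Hence
$S_j=\Os(\sqrt h)$, and then $M_j=\Os(\sqrt h)$.

Let $k>s$. By \eqref{two}, \eqref{Kf} and the bound on the $S_j$,
\[
 (d_k+\delta_ktJd_k)^TM_k\begin{bmatrix}12+9t^2\\20t\end{bmatrix}
 =\Os(\sqrt h)\qquad(|t|\le1).
\]
The polynomials $12+9t^2$, $t(12+9t^2)$, $t$ and $t^2$ are linearly
independent, and $\delta_k^{-1}=\Os(1)$. So $d_k^TM_k$ and $(Jd_k)^TM_k$
are $\Os(\sqrt h)$. This proves the claim.

Finally we read off the assignment. By the claim and \eqref{Kf}, the second
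estimate in \eqref{two} becomes
\begin{equation}\label{sign}
 \epsilon_k\,(p-\delta_ktq)\cdot U_kv_k^0\ge-\Os(\sqrt h)
 \qquad(|t|\le1,\ 1\le k\le m).
\end{equation}
For $k=j\le s$ and $t=\pm1$ it gives
\begin{equation}\label{q}
 \delta|q_j|\le|p_j|+\Os(\sqrt h).
\end{equation}
Together with the claim, this shows that
$1=\|K\|\le\Os(1)\|p\|_\infty+\Os(\sqrt h)$. Hence $p\ne0$ and
$\|p\|_\infty^{-1}=\Os(1)$.

For $k>s$ and $t=\pm1$ we have
$U_kv_k^0=6\alpha_k\pm\frac{100}{21}\beta_k$, whose $\ell_1$-norm is less
than $46$. Since $\delta_k=\delta^2$, \eqref{sign} and \eqref{q} yield
\[
 6|\alpha_k\cdot p|\ \ge\ \frac{100}{21}|\beta_k\cdot p|
 -\big(46\delta+\Os(\sqrt h)\big)\|p\|_\infty .
\]
We have $100/126>0.79$ and $46\delta<0.003$. So Lemma \ref{enc}(ii) applies
when $C$ is large enough.
\end{proof}

\subsection{Two Sub-systems versus Three Sub-systems}

Let $\tilde A(u)$ denote the augmentation \eqref{aug} of \eqref{A}.

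\begin{proof}[Proof of Theorem \ref{red}]
Take the matrix $2m^2h^{-3}\tilde A(u)$. Its three coefficient matrices have
integer entries bounded by a fixed power of $m$, and they can be computed
in polynomial time. Their dimension is at least $m$. The positive factor
does not change the Lyapunov matrices.

Proposition \ref{yes} and Lemma \ref{sat} give (i)$\Rightarrow$(ii). The
implication (ii)$\Rightarrow$(iii) is trivial. Lemma \ref{sat} and
Proposition \ref{no} give (iii)$\Rightarrow$(i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $N\ge3$. Evaluate the system of Theorem \ref{red} at the points
\eqref{tri}, and at any $N-3$ further fixed integer points. A Lyapunov matrix on
$\DD$ is a Lyapunov matrix of the resulting switched system, because $\DD$
lies in the convex hull of these points. A Lyapunov matrix of the switched
system is one on $\R^2$. So the switched system is quadratically
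stabilizable exactly when $\varphi$ is satisfiable. Since 3-SAT is
NP-complete \cite{GJ}, the hardness follows.

Let $N=2$, which includes $N=1$. We recall the standard argument; compare
\cite{FB}. Put $A_\lambda=\lambda A_1+(1-\lambda)A_2$. The polynomial
\[
 g(\lambda)=\det(A_\lambda\otimes I+I\otimes A_\lambda)
\]
has degree at most $n^2$. It is nonzero when $A_\lambda$ is Hurwitz, and
zero when $A_\lambda$ has an eigenvalue on the imaginary axis. So the set
of Hurwitz parameters is a union of components of
$\{\lambda\in[0,1]:g(\lambda)\ne0\}$. Real root isolation gives a rational
point in each component in polynomial time. Apply the Routh--Hurwitz test
at these points, and use Theorem \ref{feron}.
\end{proof}

The construction also separates the two cases without any assumption from
complexity theory.

\begin{theorem}\label{comp}
For $N=2$, the set of Lyapunov matrices of \eqref{sw} has at most $n^2+1$
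connected components. For every $s\ge2$ there is a system with $N=3$ and
$n=7s+16$ for which it has at least $2^s$ components.
\end{theorem}

\begin{proof}
Let $N=2$. By Theorem \ref{slemma}, the set is the union, over the Hurwitz
parameters $\lambda$, of the nonempty convex sets
$\{P\succ0:PA_\lambda+A_\lambda^TP\prec0\}$. Each of these meets the sets
for all nearby parameters. So the union over an interval of Hurwitz
parameters is connected. By the preceding proof there are at most $n^2+1$
maximal such intervals.

For $N=3$, apply the construction to the formula with $s-1$ variables and no
clauses, and take the sub-systems $\tilde A(u^i)$. The dimension is
\[
 2+2s+s+4(s-1)+18=7s+16 .
\]
The numbers $\frac12\tr K_j$ are linear functions of the Lyapunov matrix.
By Lemma \ref{sat} and Proposition \ref{no} they never vanish, so their
signs are constant on each component. The function $V$ of Proposition
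\ref{yes} has $K_j=p_jI$, so all $2^s$ sign patterns occur.
\end{proof}

\begin{remark}
Consequently, for three sub-systems the set of all Lyapunov matrices cannot
in general be written as a union of polynomially many continuous images of
convex sets. In particular, it cannot be described by polynomially many
alternative linear matrix inequalities, whatever auxiliary variables and
continuous changes of variables are allowed. See \cite{Lee} for topological
obstructions of this kind in feedback design.
\end{remark}

\subsection{Discrete-time Systems}

The system $x^+=A_ix$ is quadratically stabilizable if some positive
definite quadratic form $V$ satisfies $\min_iV(A_ix)<V(x)$ for all $x\ne0$.

\begin{corollary}
Deciding quadratic stabilizability of a discrete-time switched linear system
with three rational matrices is strongly NP-hard.
\end{corollary}

\begin{proof}
Put $\tilde A_i=\tilde A(u^i)$ and take the matrices $I+h^5\tilde A_i$. For
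any quadratic form $\tilde V(x)=x^T\tilde Px$,
\begin{equation}\label{euler}
 \tilde V(x+h^5\tilde A_ix)-\tilde V(x)
 =2h^5x^T\tilde P\tilde A_ix+h^{10}\tilde V(\tilde A_ix).
\end{equation}
So a discrete-time Lyapunov function gives a Lyapunov matrix of the
continuous-time system, and then $\varphi$ is satisfiable.

Conversely, let $\varphi$ be satisfiable. Let $\tilde V=V+\|X\|^2$, with
$V$ as in Proposition \ref{yes}. The last equation of \eqref{sys} has
coefficients $\Os(h)$, and so
$\tilde V(\tilde A(u)x)=\Os(1)\tilde V(x)$ for $|u|\le4$. Multiply the input
of Proposition \ref{yes} by $1-h^4$. The derivative of $V$ is then at most
$(-2h^3+\Os(h^4))V\le-h^4V$. By \eqref{polar}, that of $\|X\|^2$ is at most
$-h^4\|X\|^2$. This input is a convex combination of the $u^i$, so
$2x^T\tilde P\tilde A_ix\le-h^4\tilde V(x)$ for some $i$. For this $i$ and
$x\ne0$, \eqref{euler} is at most $(-h^9+\Os(h^{10}))\tilde V(x)<0$.
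\end{proof}

\section{Conclusions}\label{sec3}

This paper examined what can replace the convex combination criterion once
the S-Lemma no longer applies. With two sub-systems, quadratic
stabilizability is decidable in polynomial time, and the Lyapunov matrices
form polynomially many components. With three, the problem is strongly
NP-hard, and there can be exponentially many components. Hardness also
holds for bilinear systems with two inputs and in discrete time.

The results concern quadratic Lyapunov functions. We have not determined
whether the problem for three sub-systems lies in NP, nor the complexity of
finding a Lyapunov function of a fixed higher degree for two linear
sub-systems.

\end{document}
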